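# Exact rates for truncated spline estimators of hazard functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Döhler and Rüschendorf bounded the risk of the maximum-likelihood estimator of a conditional log-hazard function on a sieve of truncated tensor product splines by the minimax rate times a logarithmic factor. We determine the true order of this factor, for sieves of dimension at most a small multiple of the sample size $n$. Let $p$ be the Hölder smoothness, $k$ the number of covariates and $\gamma=2p/(2p+k+1)$. Suppose that the design is regular and that the truncation level equals the sup-norm bound of the Hölder class, as in their theorem. With the best grid width, the maximal risk then has exact order $(\log n/n)^\gamma$ for splines of degree at least $\max(2,p-1)$, and $(\log\log n/n)^\gamma$ for degree one and $p\le2$. If the level is raised by $\eta\in[0,1]$, then in the first case the worst risk over all designs has exact order $(\log(e+\min(1/\eta,n))/n)^\gamma$. The underlying upper bound holds for truncations of any finite dimensional vector space. In model selection without such a margin, a penalty $\kappa\cdot\text{dimension}/n$ with $1\le\kappa=o(\log n)$ gives no polynomial rate. With a fixed margin, a sufficiently large constant $\kappa$ gives adaptation at the minimax rate.

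**Keywords:** sieved maximum likelihood, hazard functions, truncated splines, lower bounds, iterated logarithm, minimal penalties

## 1 Introduction

We ask how far the spline results of Döhler and Rüschendorf (2002), cited below as DR, can be improved. Their Theorem 5.1 concerns a Hölder class of log-hazard functions bounded by $L$. The likelihood is maximized over splines truncated at $\pm L$, and the mean integrated square error is shown to be $O((\log n/n)^\gamma)$. The minimax rate is $n^{-\gamma}$. Their logarithm comes from a global covering number, so one might expect localization to remove it.

We show that it cannot be removed. For splines of degree at least two and regular designs, no grid width improves on $(\log n/n)^\gamma$, as long as the sieve dimension is at most a small multiple of $n$. For degree one the best rate is $(\log\log n/n)^\gamma$. The loss occurs when the true function lies at the truncation level. A spline can then stay above that level except in small regions, whose position or width is chosen by the data.

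We also determine how the loss disappears. Suppose that the true function keeps a distance $\eta\in[0,1]$ from the truncation level. For every $D$-dimensional vector space and every design, the stochastic error is then at most of order
$$\frac Dn\,\log\Big(e+\min\Big(\frac1\eta,\frac nD\Big)\Big).$$
For splines of degree at least two, the resulting rate is exact in the worst case over designs. The margin also decides whether structural risk minimization needs a logarithmic penalty.

Rates without logarithms are known for other estimators. Kooperberg, Stone, and Truong (1995) obtain $n^{-\gamma}$ in probability for untruncated splines, and Comte, Gaïffas, and Guilloux (2011) obtain adaptive rates for a least squares contrast. Both assume regularity of the design. In regression, Mourtada, Vaškevičius, and Zhivotovskiy (2022) remove the logarithm from the distribution-free bound of Györfi, Kohler, Krzyżak, and Walk (2002) for least squares truncated *after* fitting. Their leave-one-out argument does not cover optimization over the non-convex truncated class, and their procedure based on that class has a bound with the factor $\log(n/D)$. Recent work on spline sieves for the log-hazard also uses global entropy bounds (Boulitsakis Logothetis, Wood, and Liò (2026)).

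Our lower bounds have relatives in other models. Whether a VC bound needs its logarithm is studied for classification by Massart and Nédélec (2006) and Zhivotovskiy and Hanneke (2018). Diverging likelihood ratios at unidentifiable parameters are treated by Fukumizu (2003). Iterated logarithms caused by a choice of scale go back to Darling and Erdős (1956). Shen, Han, and Han (2022) find a transition between $\log\log n$ and $\log n$ for univariate splines with free knots. Here the knots are fixed, and truncation alone causes the effect. We know of no earlier determination of the rate for truncated sieves.

Section 2 proves a localized maximal inequality, and section 3 derives upper error bounds from it. Section 4 contains the lower bounds. In section 5 the two are combined, first for known smoothness and then for structural risk minimization.

We use the censoring model of DR. The survival time $T$ and the censoring time $T^c\in[0,1]$ are conditionally independent given the covariate $X\in[0,1]^k$. We observe $n$ iid copies $Z_i$ of $Z=(X,Y,\delta)$, where $Y=T\wedge T^c$ and $\delta=1\{T\le T^c\}$. Put $d=k+1$ and $S=[0,1]^d$. The conditional log-hazard function $\alpha_0$ is bounded on $S$. The log-likelihood is
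$$L_n(\alpha)=\sum_{i=1}^n\ell(Z_i,\alpha),\qquad \ell(Z,\alpha)=\delta\alpha(Y,X)-\int_0^Ye^{\alpha(t,X)}dt .$$
Two measures of mass at most one on $S$ are given by
$$\mu=P(\delta=1,\ (Y,X)\in\cdot\,),\qquad \mu'(dt,dx)=P(Y\ge t\mid X=x)\,dt\,P^X(dx).$$
They satisfy $\mu=e^{\alpha_0}\mu'$. We write $\mu f=\int f\,d\mu$ and $\|f\|^2=\mu f^2$. This is the norm (1.6) of DR. With $\Lambda(\alpha)=E\ell(Z,\alpha)$ and $G(y)=e^y-1-y$, the Kullback–Leibler divergence is
$$\mathcal E(\alpha):=\Lambda(\alpha_0)-\Lambda(\alpha)=\mu\,G(\alpha-\alpha_0)\asymp\|\alpha-\alpha_0\|^2. \tag{1.1}$$
The constants in (1.1) depend only on a bound for $|\alpha|$ and $|\alpha_0|$. All rates below therefore hold for both losses.

The *design* is the law of $(X,T^c)$. It is called *regular*, with constant $\rho$, if $X$ has a density with values in $[1/\rho,\rho]$ and $P(T^c=1\mid X)\ge1/\rho$. Then $\mu$ and $\mu'$ have Lebesgue densities bounded away from zero and infinity.

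For a vector space $V$ of measurable functions let
$$[g]_B=\max(-B,\min(g,B)),\qquad \Phi(B,V)=\{[g]_B:g\in V\}.$$
Let $V_{h,M}$, $0<h\le1$, be the restrictions to $S$ of the tensor product splines of coordinate degree $M$ with simple knots $h\mathbb Z$. Its dimension is $(\lceil1/h\rceil+M)^d$. For $p=r+\beta\ge1$ with $r\in\mathbb N_0$ and $0<\beta\le1$, the class $\Sigma(p,L)$ consists of the functions bounded by $L$ whose derivatives of order $r$ are $\beta$-Hölder with constant $L$.

The likelihood need not attain its supremum on a truncated class. An *ML-estimator on $\mathcal F$* is therefore any measurable $\widehat\alpha\in\mathcal F$ with $L_n(\widehat\alpha)\ge\sup_{\mathcal F}L_n-1$. Our upper and lower bounds hold for every such choice. All suprema reduce to countable ones, because our classes are pointwise continuous images of subsets of Euclidean spaces.

Finally, with $1/0=\infty$, put
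$$\Gamma(\eta,x)=\log\big(e+\min(1/\eta,x)\big).$$
The letters $c,C$ denote positive constants which may change from line to line. They never depend on $n$, $h$, $\eta$ or the dimension of the sieve.

## 2 A localized maximal inequality for the log-likelihood functional

In this section constants depend only on an upper bound for the truncation level $B$, unless stated otherwise. Let $\varepsilon_i$ be independent random signs. We use symmetrization, Dudley's entropy bound and the following standard results.

**(E1)** If the $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$ and $K\subset\mathbb R^n$, then $E\sup_{u\in K}|\sum\varepsilon_i\varphi_i(u_i)|\le2E\sup_{u\in K}|\sum\varepsilon_iu_i|$ (Ledoux and Talagrand (1991, Theorem 4.12)).

**(E2)** Let $\mathcal H$ consist of functions $w\mapsto\varphi_w(g(w))$, where the $\varphi_w$ are fixed nondecreasing maps and $g$ lies in a vector space of dimension at most $D$. Then $\mathcal H$ is a VC-subgraph class of index at most $D+2$. If $F$ is an envelope and $Q$ a probability measure, its $L^2(Q)$-covering number at radius $\epsilon\|F\|_{L^2(Q)}$ is at most $(C/\epsilon)^{CD}$ for $\epsilon\le1$ (van der Vaart and Wellner (1996, section 2.6)).

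**(E3)** For such a class let $F\le b$, $\sup_{\mathcal H}Qf^2\le r^2$ and $QF^2\le Jr^2$ with $J\ge e$. For an iid sample $W_i$ from $Q$,
$$E\sup_{\mathcal H}\Big|\sum_{i\le n}\varepsilon_if(W_i)\Big|\le C\big(r\sqrt{nD\log J}+bD\log J\big)$$
(Giné and Koltchinskii (2006); Chernozhukov, Chetverikov, and Kato (2014, Corollary 5.1)).

**(E4)** Let $\Xi=\sup_\psi|\sum_{i\le n}(\psi(Z_i)-E\psi)|$, where $|\psi|\le b$ and $E\psi^2\le r^2$. With probability at least $1-e^{-t}$, we have $\Xi\le2E\Xi+C(r\sqrt{nt}+bt)$ (Boucheron, Lugosi, and Massart (2013, Theorem 12.5)).

**(E5)** Let $\Xi=\sup_u|\sum\varepsilon_iu_i|$ over a set of vectors with $|u|^2\le s$. Then $P(\Xi>E\Xi+t)\le e^{-t^2/(8s)}$ (ibid., Theorem 6.10). Hence $Ee^{\lambda\Xi}\le C\exp(\lambda E\Xi+C\lambda^2s)$ for $\lambda>0$.

The main step is an estimate which does not depend on the number $n$ of coordinates.

**Lemma 2.1** *Let $U\subset\mathbb R^n$ be a subspace of dimension at most $D$, $D\geq1$. Let $\varphi_i(y)=\max(-a_i,\min(y,b_i))$ with $a_i,b_i\in[1,b]$. For $s\ge2D$ put $K=\{u\in U:\sum\varphi_i(u_i)^2\le s\}$. Then, with an absolute constant $C$,*
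$$E\sup_{u\in K}\Big|\sum_i\varepsilon_i\varphi_i(u_i)\Big|\le C\sqrt{sD\log(eb)} .$$

**Proof:** For $R\subset\{1,\dots,n\}$ define
$$\tau_i(R)=\sup\Big\{u_i^2:u\in U,\ \sum_{j\in R}u_j^2\le1\Big\}\in[0,\infty].$$
The $\tau_i(R)$ with $i\in R$ are the diagonal entries of the orthogonal projection onto $U|_R$. This gives the first of the inequalities
$$\sum_{i\in R}\tau_i(R)\le D,\qquad \min(1,\tau_i(R))\le2\tau_i(R\cup\{i\}). \tag{2.1}$$
For the second, scale down a competitor $u$ until $u_i^2\le1$. Call $R$ *good* if $\sum_{i\le n}\min(1,\tau_i(R))\le12s$, and let $K_R=\{u\in K:\sum_{i\in R}u_i^2\le4D\}$.

Choose $R$ at random, including each index independently with probability $D/s\le1/2$. Fix $u\in K$ and let $H=\{i:|u_i|>1\}$. Then $|H|\le s$ and $\sum_{i\notin H}u_i^2\le s$. The event $R\cap H=\emptyset$ has probability at least $e^{-2D}$. Let $E'$ denote expectation conditional on this event. Then $E'\sum_{i\in R}u_i^2\le D$, and
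$$E'\sum_{i\notin H}\tau_i(R\cup\{i\})=\frac sD\,E'\sum_{i\in R}\tau_i(R)\le s .$$
By (2.1), $E'\sum_i\min(1,\tau_i(R))\le3s$. Two applications of Markov's inequality give
$$P(R\text{ is good and }u\in K_R)\ge\tfrac12e^{-2D}\qquad\text{for every }u\in K. \tag{2.2}$$

Let $\Xi$ be the supremum in the lemma and $\Xi_R$ the same supremum over $K_R$. Fix a good $R$ and put $I=\{i:\tau_i(R)>1\}$, so that $|I|\le12s$. For $i\notin I$ there are vectors $y_i$ with $|y_i|^2=\tau_i(R)$ and $u_i=\langle y_i,u|_R\rangle$ for all $u\in U$. By (E1), these indices contribute at most
$$2\sqrt{4D}\;E\Big|\sum_{i\notin I}\varepsilon_iy_i\Big|\le2\sqrt{48Ds}$$
to $E\Xi_R$. The vectors $(\varphi_i(u_i))_{i\in I}$, $u\in K$, have length at most $\sqrt s$. By (E2), their Euclidean covering number at radius $\epsilon\le\sqrt s$ is at most $(Cb\sqrt s/\epsilon)^{CD}$. Dudley's bound now gives $E\Xi_R\le C\sqrt{sD\log(eb)}$.

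For fixed signs and $\lambda>0$, (2.2) implies
$$e^{\lambda\Xi}\le2e^{2D}E_R\big[1\{R\text{ is good}\}\,e^{\lambda\Xi_R}\big].$$
Taking expectations and using Jensen's inequality and (E5), we get
$$\lambda E\Xi\le CD+C\lambda\sqrt{sD\log(eb)}+C\lambda^2s .$$
Choose $\lambda=\sqrt{D/s}$. □

**Remark 2.2** The sampling step follows the idea of Clarkson and Shor (1989). The estimate for the expected sum of the $\tau_i$ is that of Cohen et al. (2015, Theorem 1). Clarkson, Wang, and Woodruff (2019) use such sampling to show that the large coordinates of all $u\in K$ lie in one set of size about $Ds$. Working with that set would leave a factor $\log D$, which for splines is of order $\log n$. We avoid it by averaging over many sets of size $O(s)$.

Let $\nu$ be a measure of mass at most one on any measurable space. By a sample $W_1,\dots,W_n$ from $\nu$ we mean an iid sample in which the missing mass is put on an extra point, where all functions vanish. We say that $\mathcal H$ has *local complexity* $\Delta\ge1$ for $\nu$ if
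$$\Psi(r):=E\sup_{f\in\mathcal H,\ \nu f^2\le r^2}\Big|\sum_{i\le n}\varepsilon_if(W_i)\Big|\le r\sqrt{n\Delta}+\Delta\qquad\text{for all }r>0 .$$
An empty supremum is zero.

**Proposition 2.3** *Let $\dim V\le D$, $0\le\eta\le1$ and $\|a\|_\infty\le B-\eta$. For every $\nu$, the class $\Phi(B,V)-a$ has local complexity $CD\,\Gamma(\eta,n/D)$.*

**Proof:** Write $\Gamma=\Gamma(\eta,n/D)$ and condition on the sample. We claim that for $s\ge2(D+1)$,
$$E_\varepsilon\sup\Big\{\Big|\sum\varepsilon_if(W_i)\Big|:f\in\Phi(B,V)-a,\ \sum f(W_i)^2\le s\Big\}\le C\sqrt{sD\Gamma}. \tag{2.3}$$
Dudley's bound and (E2), with envelope $2B$, give the upper bound $C\sqrt{sD\log(e+n/s)}$. If $\eta>0$, apply Lemma 2.1 to the evaluations of $V+\mathbb Ra$, with
$$u_i=\frac{(g-a)(W_i)}\eta,\qquad a_i=\frac{B+a(W_i)}\eta,\qquad b_i=\frac{B-a(W_i)}\eta,$$
and with $s/\eta^2$ in place of $s$. This gives the upper bound $C\sqrt{sD\log(2eB/\eta)}$. The two bounds together prove (2.3).

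Let $\widehat s=\sup_{\nu f^2\le r^2}\sum f(W_i)^2$. Symmetrization and (E1) give $E\widehat s\le nr^2+C\Psi(r)$. Taking $s=\widehat s+2(D+1)$ in (2.3), we obtain
$$\Psi(r)\le C\sqrt{D\Gamma\,(nr^2+\Psi(r)+D)} .$$
Solving for $\Psi(r)$ completes the proof. □

The next lemma is the usual peeling argument.

**Lemma 2.4** *Let $\xi_i$ be iid, $\Delta\ge1$, and $\mathbb G(f)=\sum_{i\le n}(\psi_f(\xi_i)-E\psi_f)$. Suppose that $|\psi_f|\le b$, $E\psi_f^2\le b\,\sigma(f)^2$ and*
$$E\sup_{\sigma(f)\le r}|\mathbb G(f)|\le b\,(r\sqrt{n\Delta}+\Delta)\qquad\text{for all }r>0 .$$
*Then for $0<\lambda\le1$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$|\mathbb G(f)|\le\lambda n\sigma(f)^2+C(b)\frac{\Delta+t}\lambda\qquad\text{for all }f .$$

**Proof:** Put $s_j=2^jA(\Delta+t)/\lambda^2$ for $j\ge0$. Apply (E4) to $\{f:n\sigma(f)^2\le s_j\}$, with $t+j+1$ in place of $t$. The exceptional probabilities sum to less than $e^{-t}$. Since $\Delta+t+j+1\le2\lambda^2s_j/A$, the $j$-th supremum is at most $C(b)(A^{-1/2}+A^{-1})\lambda s_j$. This is at most $\lambda s_j/2$ for large $A=A(b)$. For given $f$, the least $j$ with $n\sigma(f)^2\le s_j$ satisfies $s_j\le\max(s_0,2n\sigma(f)^2)$. □

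If a bounded class has local complexity $\Delta$ for $\nu$, the lemma applies with $\sigma(f)^2=\nu f^2$ both to $\psi_f=\varepsilon f(W)$ and, by symmetrization, to $\psi_f=f(W)$.

**Theorem 2.5 (maximal inequality)** *Let $\alpha_0$, $a$ and the members of $\mathcal F$ be bounded by $B$. Suppose that $\mathcal F-a$ has local complexity $\Delta$ for $\mu$ and for $\mu'$. For $0<\lambda\le1$ and $t\ge0$, with probability at least $1-e^{-t}$, all $\alpha\in\mathcal F$ satisfy*
$$\big|L_n(\alpha)-L_n(a)-n(\Lambda(\alpha)-\Lambda(a))\big|\le\lambda n\|\alpha-a\|^2+C\frac{\Delta+t}\lambda .$$

**Proof:** Let $f=\alpha-a$, and let $U$ be uniform on $[0,1]$ and independent of $Z$. Then
$$\psi_f:=\ell(Z,\alpha)-\ell(Z,a)=\delta f(Y,X)-E_U\big[1\{U\le Y\}(e^{a+f}-e^a)(U,X)\big].$$
The law of $(Y,X)$ on $\{\delta=1\}$ is $\mu$. The law of $(U,X)$ on $\{U\le Y\}$ is $\mu'\le e^B\mu$. Hence
$$|\psi_f|\le C,\qquad E\psi_f^2\le C\|f\|^2 . \tag{2.4}$$
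After symmetrization, the first term of $\psi_f$ is controlled by the local complexity for $\mu$. For the second, use Jensen's inequality to move $E_U$ outside the supremum, then (E1), and then the local complexity for $\mu'$. Thus Lemma 2.4 applies with $\sigma(f)=\|f\|$. □

## 3 Error bounds for ML-estimators on truncated sieves

For truncated vector spaces the following result sharpens Corollary 3.3 of DR, where the stochastic error is of order $D\log n/n$.

**Theorem 3.1 (error bound with margin)** *Let $\dim V\le D$, $0\le\eta\le1$ and $\|\alpha_0\|_\infty\le B-\eta$. For every design, every ML-estimator on $\mathcal F=\Phi(B,V)$ satisfies*
$$E\,\mathcal E(\widehat\alpha)\le2\inf_{\alpha\in\mathcal F}\mathcal E(\alpha)+C(B)\,\frac Dn\,\Gamma\Big(\eta,\frac nD\Big).$$

**Proof:** By (1.1), choose $\lambda$ with $\lambda\|\alpha-\alpha_0\|^2\le\mathcal E(\alpha)/2$ on $\mathcal F$. Apply Proposition 2.3 and Theorem 2.5 with $a=\alpha_0$. With probability at least $1-e^{-t}$,
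$$\tfrac n2\mathcal E(\alpha)\le L_n(\alpha_0)-L_n(\alpha)+C\big(D\,\Gamma(\eta,n/D)+t\big)\qquad\text{for all }\alpha\in\mathcal F. \tag{3.1}$$
Insert $\widehat\alpha$ and integrate the tail bound. It remains to note that $E[L_n(\alpha_0)-L_n(\widehat\alpha)]\le n\mathcal E(\alpha)+1$ for each fixed $\alpha\in\mathcal F$. □

For splines of degree one and regular designs there is a better bound even when $\eta=0$. The reason is that such splines can form narrow peaks only near the boundaries of the grid cells.

**Proposition 3.2** *Let $\nu$ have a Lebesgue density on $S$ bounded away from zero and infinity. Let $a\in V_{h,1}$ with $\|a\|_\infty\le B$. Then $\Phi(B,V_{h,1})-a$ has local complexity $Ch^{-d}\log\log(16+nh^d)$ for $\nu$. Here $C$ also depends on $d$ and the density bounds.*

**Proof:** The grid divides $S$ into at most $(2/h)^d$ cells. Fix a cell $Q=I_1\times\dots\times I_d$. For $w\in Q$ let $\varrho_j$ be the distance from $w_j$ to the nearer end of $I_j$. We first show that $f=[g]_B-a$ satisfies
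$$f(w)^2\prod_j\varrho_j\le8^d\int_Qf^2 . \tag{3.2}$$
Suppose that $f(w)>0$. We have $f\ge\min(g-a,B-a)$, with equality at $w$. Along the $j$-th coordinate line in $Q$ both $g-a$ and $B-a$ are affine, and the second is nonnegative. Move from $w$ by at most $\varrho_j/2$ in a direction in which $g-a$ does not decrease. Then $B-a$ keeps at least half its value, so $f\ge f(w)/2$. It follows that $\int_{I_j}f^2\,dw_j\ge\varrho_jf(w)^2/8$. The case $f(w)<0$ is symmetric. Applying this in each coordinate in turn proves (3.2).

The class $\{f1_Q:\nu(f^21_Q)\le r^2\}$ therefore has the envelope
$$F=1_Q\min\Big(2B,\ Cr\prod_j\varrho_j^{-1/2}\Big).$$
Let $\theta=\min(1,r^2/h^d)$. The part of $Q$ where some $\varrho_j<\theta h$ has volume at most $2dr^2$. On the rest, $\prod\varrho_j^{-1}$ has integral at most $(2\log(1/\theta))^d$. Thus
$$\nu F^2\le Cr^2\log^d(e+h^d/r^2).$$
Put $\Gamma=\log\log(16+nh^d)$. Use (E3) with $D=2^d$ for $r^2\ge1/n$, and monotonicity in $r$ for smaller $r$. This shows that $\{f1_Q\}$ has local complexity $C\Gamma$. By Lemma 2.4,
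$$E\sup_f\Big[\Big|\sum\varepsilon_i(f1_Q)(W_i)\Big|-\lambda n\,\nu(f^21_Q)\Big]\le\frac{C\Gamma}\lambda,\qquad0<\lambda\le1 .$$
Summation over the cells gives $\Psi(r)\le\lambda nr^2+Ch^{-d}\Gamma/\lambda$. Minimize over $\lambda\in(0,1]$. □

**Theorem 3.3 (degree one)** *Let the design be regular, $1\le p\le2$ and $\alpha_0\in\Sigma(p,L)$. Every ML-estimator on $\Phi(L,V_{h,1})$ satisfies*
$$E\|\widehat\alpha-\alpha_0\|^2\le C\Big(h^{2p}+\frac{\log\log(16+nh^d)}{nh^d}\Big),\qquad C=C(p,L,k,\rho).$$

**Proof:** Let $a\in V_{h,1}$ interpolate $\alpha_0$ at the vertices of the cells. Interpolation has norm one in the sup-norm and reproduces affine functions. Hence $\|a\|_\infty\le L$ and $\|a-\alpha_0\|_\infty\le Ch^p$. In particular $a$ belongs to the sieve, so $L_n(\widehat\alpha)\ge L_n(a)-1$. Theorem 2.5 and Proposition 3.2 give
$$E\,\mathcal E(\widehat\alpha)\le\mathcal E(a)+\lambda E\|\widehat\alpha-a\|^2+\frac{C\log\log(16+nh^d)}{\lambda nh^d}.$$
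By (1.1), $\|\widehat\alpha-a\|^2\le C(\mathcal E(\widehat\alpha)+\mathcal E(a))$. Take $\lambda$ small. □

## 4 Lower bounds for spline ML-estimators

Throughout this section the design is regular, $M\ge1$, and $B=L+\eta$ with $0\le\eta\le1$. Constants may depend on $L,M,k,\rho$. Integrals without a specified measure are Lebesgue integrals. Put
$$\mathcal F=\Phi(B,V_{h,M}),\qquad m=nh^d,\qquad \Gamma_M(m)=\begin{cases}\log\log m,&M=1,\\ \log m,&M\ge2.\end{cases}$$
Since $V_{h,M}$ contains the constants,
$$B-\mathcal F=\{\min(u_+,2B):u\in V_{h,M}\}. \tag{4.1}$$
We first show that this class offers many nearly orthogonal choices in each of about $h^{-d}$ separate regions.

**Lemma 4.1** *There are $c,h_0>0$, and for each $\vartheta\in(0,1]$ a number $m_0$, with the following property. If $h\le h_0$ and $m\ge m_0$, there are integers $I\ge ch^{-d}$ and $J\ge e^{\Gamma_M(m)/2}$, disjoint cubes $S_1,\dots,S_I\subset S$, and functions $\phi_{ij}:S\to[0,L]$, $1\le j\le J$, vanishing outside $S_i$, such that*
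$$n\int\phi_{ij}^2=\vartheta\log J,\qquad n\int\phi_{ij}\phi_{il}\le1\quad(j\ne l). \tag{4.2}$$
*Moreover, with $\phi_{i0}=0$, every sum $\sum_i\phi_{i,j_i}$ with $0\le j_i\le J$ belongs to $B-\mathcal F$.*

**Proof:** Measure lengths in units of $h$, so that $n\int$ becomes $m\int$. Choose knots $o_1,\dots,o_I$ such that the cubes $S_i=o_i+[-1,1]^d$ lie in $S$ and are separated by a large constant, depending only on $M$ and $d$. For small $h$ this is possible with $I\ge ch^{-d}$. By (4.1), the last assertion follows once each sum is shown to be the positive part of a spline.

*Degree $M\ge2$.* Let $J=\lceil\sqrt m\rceil$ and
$$\phi_{ij}(w)=L\big(1-|w-y_{ij}|^2/r^2\big)_+ .$$
The first condition in (4.2) determines $r$, and $r^d\asymp\vartheta\log m/m$. For large $m$ we can choose the $y_{ij}$ so that the $J$ supporting balls are disjoint and lie in $S_i$. This gives (4.2).

Let $b_l$ be the tensor product B-splines, and $\xi_l$ the centres of their supports. The $b_l$ are nonnegative and sum to one, and $b_l(w)=0$ if $|w-\xi_l|>R_0:=\sqrt d(M+1)/2$. Since $M\ge2$, Marsden's identity (Schumaker (2007, chapter 4)) gives, with $v=d(M+1)/12$,
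$$\sum_l\big(|\xi_l-y|^2-v\big)b_l(w)=|w-y|^2 .$$
Let $\mathcal Y=\{y_{i,j_i}:j_i\ne0\}$, which we may assume to be nonempty. Define
$$u=\frac L{r^2}\sum_l\big(r^2+v-\operatorname{dist}(\xi_l,\mathcal Y)^2\big)b_l,\qquad R=R_0+\sqrt{1+v}.$$
We take the separation of the cubes to exceed $2(R+R_0)$. If $|w-y|\le R$ for some $y\in\mathcal Y$, then $y$ is the point of $\mathcal Y$ nearest to every $\xi_l$ with $b_l(w)>0$. Hence $u(w)=L(1-|w-y|^2/r^2)$. At any other $w$, all coefficients with $b_l(w)>0$ are nonpositive, because $r\le1$. Thus $u_+=\sum_i\phi_{i,j_i}$.

*Degree $M=1$.* Let $b(w)=\prod_l(1-|w_l|)_+$ and $\psi_r=(b-1+r)_+/r$ for $0<r<1$. Then $0\le\psi_r\le1$, the support of $\psi_r$ lies in $[-r,r]^d$, and $\psi_r\ge1/2$ on $[-r/(2d),r/(2d)]^d$. Consequently
$$\int\psi_r^2\asymp r^d,\qquad\int\psi_r\psi_{r'}\le(2r')^d\quad(r'<r).$$
Let $J=\lceil\sqrt{\log m}\rceil$, $r_j^d=(\log m)^{-j}$ and $\phi_{ij}=\theta_j\psi_{r_j}(\cdot-o_i)$. The first condition in (4.2) determines $\theta_j>0$. For large $m$ we have $r_J^d\ge m^{-1/2}$, so $\theta_j^2\le Cm^{-1/2}\log J\le L^2$. For $j\ne l$ we get $m\int\phi_{ij}\phi_{il}\le C\log J/\sqrt{\log m}\le1$.

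Define $u\in V_{h,1}$ by its values at the knots. If $j_i=j\ne0$, give it the value $\theta_j$ at $o_i$ and the value $\theta_j(r_j-1)/r_j$ at the other knots of $S_i$. Give it the value zero at all remaining knots. Then $u_+=\sum_i\phi_{i,j_i}$. □

For $\phi\ge0$ write
$$N(\phi)=\sum_i\delta_i\phi(Y_i,X_i),\qquad A(\phi)=e^B\sum_i\int_0^{Y_i}\phi(t,X_i)\,dt .$$
The likelihood gain over the constant function $B$ is
$$L_n(B-\phi)-L_n(B)=A(1-e^{-\phi})-N(\phi)\le A(\phi)-N(\phi). \tag{4.3}$$
It is additive over functions with disjoint supports.

**Lemma 4.2** *Let $\alpha_0\equiv L$. There are $c,h_0,m_0>0$ such that for $h\le h_0$ and $m\ge m_0$,*
$$E\sup_{\alpha\in\mathcal F}\big(L_n(\alpha)-L_n(B)\big)\ge c\,h^{-d}\,\Gamma_M(m).$$

**Proof:** We use the second moment method for mixtures, familiar from minimax testing. Fix one cube of Lemma 4.1 and drop its index. Let $P_j$ be the law of the sample under the log-hazard $L-\phi_j$, with the same design. Put
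$$g_j=L_n(L-\phi_j)-L_n(L)=\log\frac{dP_j}{dP_0}.$$
Since $e^B\ge e^L$, the gain (4.3) of $\phi_j$ is at least $g_j$.

The likelihood ratios $q_\phi=\exp(\ell(Z,L-\phi)-\ell(Z,L))$ of one observation satisfy
$$q_\phi\,q_{\phi'}=q_{\phi+\phi'}\exp\Big(e^L\int_0^Y\big[(1-e^{-\phi})(1-e^{-\phi'})\big](t,X)\,dt\Big).$$
Extend the integral to $[0,1]$. The exponent then depends only on $X$ and is at most $e^L$. The law of $X$ is not changed by the density $q_{\phi+\phi'}$. Hence $E_0q_\phi q_{\phi'}\le1+C\int\phi\phi'$. By (4.2),
$$E_0\Big(\frac1J\sum_{j=1}^Je^{g_j}\Big)^2\le e^C+J^{C\vartheta-1}\le C_1,$$
if $\vartheta$ is fixed small enough.

Under $P_j$, the variable $g_j$ has mean at least $2c_1\log J$ by (1.1), and variance at most $C\log J$ by (2.4). For large $m$, Chebyshev's inequality shows that the event $\mathcal A=\{\max_jg_j\ge c_1\log J\}$ has probability at least $1/2$ under each $P_j$, $j\ge1$. By the Cauchy–Schwarz inequality,
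$$\frac12\le E_0\Big[1_{\mathcal A}\frac1J\sum_je^{g_j}\Big]\le\sqrt{C_1P_0(\mathcal A)} .$$
So the best of the choices $0,\phi_1,\dots,\phi_J$ has expected gain at least $c_1\log J/(4C_1)$. By Lemma 4.1 the best choices in all $I$ cubes can be made simultaneously, and their gains add. □

A large gain does not by itself imply a large error, since a very narrow peak can change the likelihood at almost no cost in $L^2$. As in Chatterjee's (2014) analysis of least squares, we must compare it with the gain available close to the truth. We use the fact that at the upper truncation level all perturbations have the same sign.

First consider $A(\phi)$, still with $\alpha_0\equiv L$. For fixed $t$, the sections $\phi(t,\cdot)$ of $\phi\in B-\mathcal F$ come from a spline space of the smaller dimension $D'=(\lceil1/h\rceil+M)^k$. Let $\nu_t$ be the law of $X$ on $\{Y\ge t\}$, and put
$$\zeta(t)=\sup_{\phi\in B-\mathcal F}\Big[\sum_i1\{Y_i\ge t\}\phi(t,X_i)-n\,\nu_t\big(\phi(t,\cdot)+\phi(t,\cdot)^2\big)\Big]\ge0 .$$
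Proposition 2.3 with margin zero and Lemma 2.4 give
$$P\big(\zeta(t)>C(D'\log(e+n/D')+x)\big)\le e^{-x},\qquad x\ge0, \tag{4.4}$$
where $C$ depends only on $L$. Integrating the definition of $\zeta(t)$ over $t$ and using $e^B\mu'=e^\eta\mu$, we obtain
$$A(\phi)\le e^\eta n\,\mu(\phi+\phi^2)+e^B\int_0^1\zeta(t)\,dt . \tag{4.5}$$

**Theorem 4.3 (lower bound for the stochastic error)** *Let the design be regular and $\alpha_0\equiv L$. There are $c,m_0>0$ such that, whenever*
$$h\le1/\log n,\qquad m=nh^d\ge m_0,\qquad0\le\eta\le m^{-1/2},$$
*every ML-estimator on $\Phi(L+\eta,V_{h,M})$ satisfies*
$$E\|\widehat\alpha-\alpha_0\|^2\ge c\,\frac{\Gamma_M(m)}m .$$

**Proof:** Write $\Gamma=\Gamma_M(m)$. The class $B-\mathcal F$ has local complexity $Ch^{-d}\Gamma$ for $\mu$. This follows from Proposition 2.3 if $M\ge2$ and from Proposition 3.2 if $M=1$, in both cases with $a\equiv B$. By Lemma 2.4 there is a random variable $\zeta_1\ge0$ with $E\zeta_1\le Ch^{-d}\Gamma$ and
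$$n\mu\phi-N(\phi)\le n\|\phi\|^2+\zeta_1\qquad\text{for all }\phi\in B-\mathcal F. \tag{4.6}$$

Let $0<\tau\le\min(1,L)$. By (4.1), the class $B-\mathcal F$ is closed under the map $\phi\mapsto(2B/\tau)\min(\phi,\tau)$. Apply (4.6) to this image of $\phi$ and multiply by $\tau/(2B)$. The remainder $(\phi-\tau)_+$ has $N((\phi-\tau)_+)\ge0$ and is at most $\phi^2/\tau$. Therefore
$$n\mu\phi-N(\phi)\le\frac C\tau\,n\|\phi\|^2+C\tau\zeta_1 . \tag{4.7}$$

Next, (4.4) and $h\le1/\log n$ imply
$$E\zeta(t)\le Ch^{-k}\log(e+n)\le Ch^{-d}.$$
The assumption on $\eta$ gives
$$(e^\eta-1)\,n\mu\phi\le2n\eta\|\phi\|\le n\|\phi\|^2+h^{-d}.$$
Combine these estimates with (4.3), (4.5) and (4.7), for $\phi=B-\widehat\alpha$. The result is
$$E\big[L_n(\widehat\alpha)-L_n(B)\big]\le\frac C\tau\,nE\|\widehat\alpha-B\|^2+Ch^{-d}(\tau\Gamma+1),$$
where $C$ does not depend on $\tau$.

For large $m_0$ we have $h\le1/\log m_0\le h_0$. By Lemma 4.2 the left side is then at least $ch^{-d}\Gamma-1$. Fix $\tau$ small and then take $m_0$ large. This gives $E\|\widehat\alpha-B\|^2\ge c\Gamma/m$. Finally $\|\widehat\alpha-B\|^2\le2\|\widehat\alpha-\alpha_0\|^2+2/m$, and the claim follows after enlarging $m_0$ once more. □

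When the true function ranges over the whole sieve, the same bound holds for all estimators. Thus the logarithm in Corollary 3.3 of DR cannot be removed by changing the method of estimation.

**Proposition 4.4** *For a regular design there are $c,h_0,m_0>0$ such that for $h\le h_0$ and $m\ge m_0$,*
$$\inf_{\widetilde\alpha}\ \sup_{\alpha_0\in\Phi(L,V_{h,M})}E\|\widetilde\alpha-\alpha_0\|^2\ge c\,\frac{\Gamma_M(m)}m .$$
*For $M\ge2$ this order is attained, by Theorem 3.1.*

**Proof:** Use Lemma 4.1 with $\eta=0$. A Hamming ball of radius $I/2$ in $\{1,\dots,J\}^I$ has at most $2^IJ^{I/2}$ elements. For $J\ge16$ there are thus at least $J^{I/4}$ words with mutual distances at least $I/2$. By (4.2), for large $m$ any two of the corresponding functions $L-\sum_i\phi_{i,j_i}$ satisfy
$$\tfrac12\vartheta I\log J\le n\int(\alpha-\alpha')^2\le2\vartheta I\log J .$$
By (1.1), the divergences between the laws of the samples are at most $C\vartheta I\log J$. For small $\vartheta$, Fano's lemma (Tsybakov (2009, chapter 2)) gives the lower bound $cI\log J/n$. □

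## 5 Exact rates over smoothness classes

Put $\gamma=2p/(2p+d)$. We use the standard approximation bound (Schumaker (2007); see also DR, proof of Theorem 5.1)
$$\inf_{g\in V_{h,M}}\|g-\alpha_0\|_\infty\le Ch^p\qquad\text{for }\alpha_0\in\Sigma(p,L),\ M\ge p-1 . \tag{5.1}$$
Truncation at a level $B\ge L$ does not increase this error. We also use the classical fact that for regular designs the minimax risk over $\Sigma(p,L)$ is at least $cn^{-\gamma}$. It is recorded in DR (5.10), and follows from (1.1) and Assouad's lemma.

### 5.1 Known smoothness

Let $\widehat\alpha_{h,\eta}$ be any ML-estimator on $\Phi(L+\eta,V_{h,M})$, and put
$$R_n(h,\eta)=\sup_{\alpha_0\in\Sigma(p,L)}E\|\widehat\alpha_{h,\eta}-\alpha_0\|^2 .$$
The estimator in Theorem 5.1 of DR has $\eta=0$.

**Theorem 5.1 (exact rates)** *Let $p\ge1$, $L>0$ and $M\ge\max(1,p-1)$. There is a constant $m_1$ such that the following holds for all large $n$, with infima over $\{h\in(0,1]:nh^d\ge m_1\}$.*

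*a) If $M\ge2$ and the design is regular, then*
$$\inf_hR_n(h,0)\asymp\Big(\frac{\log n}n\Big)^\gamma .$$

*b) If $M=1$ and the design is regular, then*
$$\inf_hR_n(h,0)\asymp\Big(\frac{\log\log n}n\Big)^\gamma .$$

*c) If $M\ge2$, then uniformly in $0\le\eta\le1$,*
$$\inf_h\ \sup_{\text{designs}}R_n(h,\eta)\asymp\Big(\frac{\log(e+\min(1/\eta,n))}n\Big)^\gamma .$$
*The upper bound in c) also holds for $M=1$.*

*All constants depend only on $p,L,M,k$ and, in a) and b), on $\rho$.*

**Proof:** Let $\Gamma^*$ denote $\log n$, $\log\log n$ and $\Gamma(\eta,n)$ in the three cases. Put
$$h_*=(\Gamma^*/n)^{1/(2p+d)},\qquad m_*=nh_*^d .$$
The asserted rate is $h_*^{2p}=\Gamma^*/m_*$, and $n^\gamma\le m_*\le n$. The upper bounds follow with $h=h_*$ from (5.1) and Theorems 3.1 and 3.3.

*Lower bounds for $h\ge h_*$.* Take a regular design and
$$\alpha_0(t,x)=c_0h^p\sin\big(2\pi(M+1)t/h\big).$$
This function lies in $\Sigma(p,L)$ for small $c_0$. Fix $g\in V_{h,M}$ and $x$. On a complete grid interval, $g(\cdot,x)$ changes sign at most $M$ times. It therefore keeps its sign throughout one of the $M+1$ periods of $\alpha_0$ in that interval. On half of this period, $|[g]_B-\alpha_0|\ge|\alpha_0|$. The complete grid intervals cover at least half of $[0,1]$. Hence every member of the sieve has squared error at least $ch^{2p}\ge ch_*^{2p}$.

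*Lower bounds in a) and b) for $h<h_*$.* For large $n$ we have $h\le1/\log n$. We take $m_1=2m_0$, with $m_0$ large and as in Theorem 4.3. The function $\Gamma_M(m)/m$ decreases for $m\ge m_0$. Thus
$$R_n(h,0)\ge c\,\frac{\Gamma_M(m_*)}{m_*}\ge c\,\frac{\Gamma^*}{m_*}.$$

*Lower bound in c) for $h<h_*$.* Take $m_0$ for the regular design in which $X$ is uniform and $T^c=1$. If $\eta^{-2}<4m_0$, then $\Gamma^*$ is bounded and the minimax bound $cn^{-\gamma}$ suffices. Otherwise put
$$m'=\min(m,\eta^{-2}/2)\ge2m_0,\qquad\omega=m'/m .$$
Let $\alpha_0\equiv L$ and let $X$ be uniform. Independently, let $T^c=1$ with probability $\omega$ and $T^c=0$ otherwise. Observations with $T^c=0$ contribute nothing to $L_n$.

Condition on all censoring times and on the observations with $T^c=0$. The remaining $n'$ observations form a sample from the regular design above, and $\widehat\alpha_{h,\eta}$ is an ML-estimator for them. Since $n\omega\ge2m_0$, Chebyshev's inequality gives $n\omega/2\le n'\le2n\omega$ with probability at least $1/2$. On this event
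$$n'h^d\in[m'/2,\,2m']\subset[m_0,\eta^{-2}],\qquad h\le1/\log n',$$
so Theorem 4.3 applies. The squared norm of the present design is $\omega$ times that of the regular one. Therefore
$$R_n(h,\eta)\ge c\,\omega\,\frac{\log m'}{m'}=c\,\frac{\log\min(m,\eta^{-2}/2)}m .$$
The right side decreases in $m$, and at $m=m_*$ it is at least $c\Gamma^*/m_*$. □

**Remark 5.2** In a) and b) the lower bound holds for each fixed regular design. In c) the unfavourable design depends on $n$, $h$ and $\eta$. For any fixed $\eta>0$, part c) gives the minimax rate $n^{-\gamma}$ in mean integrated square error without any condition on the design.

### 5.2 Structural risk minimization

As in Theorem 5.3 of DR, consider the models
$$\mathcal F_{K,q}=\Phi(B,V_{1/K,\,q-1}),\qquad1\le K\le n,\quad1\le q\le q_n,$$
with $3\le q_n\le n$ and $q_n\to\infty$. Their dimensions are $D_{K,q}=(K+q-1)^d$. DR let $B$ grow with $n$, whereas we first keep it bounded. Let $\alpha^*_{B,\kappa}$ maximize
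$$L_n(\alpha)-\kappa D_{K,q}$$
over all $(K,q)$ and $\alpha\in\mathcal F_{K,q}$, up to an error of one. This corresponds to the penalty $\kappa D_{K,q}/n$. The general Theorem 4.1 of DR, combined with their covering bound, allows $\kappa$ of order $\log n$. Without a margin this order is minimal, in the spirit of Birgé and Massart (2007).

**Theorem 5.3 (minimal penalty and adaptation)**

*a) Let the design be regular and $\alpha_0\equiv L$. There are $c,C>0$ such that for large $n$ and $1\le\kappa\le c\log n$,*
$$E\|\alpha^*_{L,\kappa}-\alpha_0\|^2\ge e^{-C\kappa}.$$
*Thus the risk does not tend to zero for bounded $\kappa\geq 1$, and it is at least $n^{-o(1)}$ for $1\le\kappa=o(\log n)$.*

*b) There is $C_0(L)$ with the following property. Let $0\le\eta\le1$ and $C_0(L)\Gamma(\eta,n)\le\kappa\le n$. For every $p\ge1$, all large $n$ and every design,*
$$\sup_{\alpha_0\in\Sigma(p,L)}E\|\alpha^*_{L+\eta,\kappa}-\alpha_0\|^2\le C(p,L,k)\Big(\frac\kappa n\Big)^\gamma .$$
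*In particular, for $\eta=1$ a constant $\kappa$ gives the rate $n^{-\gamma}$ for all $p\ge1$ simultaneously.*

**Proof:** a) Take $q=3$ and $K=\lfloor(ne^{-C_1\kappa})^{1/d}\rfloor$, with a large constant $C_1$. Choose $c=1/(2C_1)$, so that $e^{C_1\kappa}\le\sqrt n$. Then $K$ is large and $n/K^d\ge e^{C_1\kappa}$. By Lemma 4.2 with $M=2$,
$$E\sup_{\alpha\in\mathcal F_{K,3}}\big[L_n(\alpha)-L_n(L)-\kappa D_{K,3}\big]\ge c'C_1\kappa K^d-\kappa(3K)^d\ge2^{-d}ne^{-C_1\kappa}. \tag{5.2}$$

For an upper bound, let $\zeta_{K,q}(t)$ be the variable in (4.4) for the model $(K,q)$. Here $D'=D_{K,q}^{k/d}$, and the constant in (4.4) does not depend on $q$. By Young's inequality,
$$e^LC\,D_{K,q}^{k/d}\log(e+n)\le D_{K,q}+C'(\log n)^d .$$
A union bound over the at most $n^2$ models therefore gives
$$E\max_{K,q}\big(e^L\zeta_{K,q}(t)-D_{K,q}\big)\le C(\log n)^d .$$
Now use (4.3), (4.5), $N(\phi)\ge0$, $\mu(\phi+\phi^2)\le C\|\phi\|$ and $\kappa\ge1$. They show that the expected penalized gain of $\alpha^*_{L,\kappa}$ is at most
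$$Cn\,E\|\alpha^*_{L,\kappa}-\alpha_0\|+C(\log n)^d .$$
It is also at least the right side of (5.2) minus one. Since $ne^{-C_1\kappa}\ge\sqrt n$, we conclude that $E\|\alpha^*_{L,\kappa}-\alpha_0\|\ge c''e^{-C_1\kappa}$ for large $n$. Jensen's inequality finishes the proof.

b) Apply (3.1) to each model, with $t+D_{K,q}$ in place of $t$. We have $\sum_{K,q}e^{-D_{K,q}}\le\sum_jje^{-j}<1$. If $C_0(L)$ is large enough, then with probability at least $1-e^{-t}$,
$$\tfrac n2\mathcal E(\alpha)\le L_n(\alpha_0)-L_n(\alpha)+\kappa D_{K,q}+Ct$$
for all $(K,q)$ and all $\alpha\in\mathcal F_{K,q}$. As in the proof of Theorem 3.1, it follows that
$$E\,\mathcal E(\alpha^*_{L+\eta,\kappa})\le2\min_{K,q}\Big(\inf_{\mathcal F_{K,q}}\mathcal E+\frac{\kappa D_{K,q}}n\Big)+\frac Cn .$$
Take $q=\lceil p\rceil+1$ and $K=\lceil(n/\kappa)^{1/(2p+d)}\rceil$, and use (5.1). □

For unknown $p$ and $L$, Theorem 5.3 of DR gives the rate $\log n\,(\log n/n)^\gamma$. Choosing the truncation level by the usual hold-out method removes both logarithms.

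**Corollary 5.4** *There is an estimator, depending neither on $p$ and $L$ nor on the design, whose maximal risk over $\Sigma(p,L)$ and over all designs is $O(n^{-\gamma})$ for every $p\ge1$ and $L>0$.*

**Proof:** For $B=2,\dots,n$, compute $\alpha_B=\alpha^*_{B,\kappa(B)}$ from the first $\lfloor n/2\rfloor$ observations, with $\kappa(B)=2C_0(B-1)$. Let $L'$ be the log-likelihood of the other $n'$ observations. By (1.1), (2.4) and Bernstein's inequality there is an increasing function $v\ge1$ such that
$$P\big(\tfrac{n'}2\mathcal E(\alpha)>L'(\alpha_0)-L'(\alpha)+v(b)t\big)\le e^{-t}$$
for fixed $\alpha$ with $|\alpha|,|\alpha_0|\le b$. Put $\operatorname{pen}(B)=v(B)(B+\log v(B))$, and let $\widehat B$ maximize $L'(\alpha_B)-\operatorname{pen}(B)$. The variables
$$\chi_B=\big(\tfrac{n'}2\mathcal E(\alpha_B)-L'(\alpha_0)+L'(\alpha_B)-\operatorname{pen}(B)\big)_+$$
satisfy $E\chi_B\le e^{-B}$ for $B\ge L$, and $E\chi_B\le v(L)$ for $B<L$. With $B_0=\lceil L\rceil+1$, the definition of $\widehat B$ gives
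$$\tfrac{n'}2E\,\mathcal E(\alpha_{\widehat B})\le n'E\,\mathcal E(\alpha_{B_0})+\operatorname{pen}(B_0)+Lv(L)+1 .$$
Theorem 5.3 b), applied with $\lceil L\rceil$ and $\eta=1$, shows that $E\,\mathcal E(\alpha_{\widehat B})=O(n^{-\gamma})$.

It remains to pass to the squared norm, since $\widehat B$ is not bounded. For this we use a slightly larger penalty. The argument above works for any $\operatorname{pen}(B)\ge2v(B)(B+\log v(B))$ if $\chi_B$ is defined with $\operatorname{pen}(B)/2$. It then gives
$$E\Big[\mathcal E(\alpha_{\widehat B})+\frac{\operatorname{pen}(\widehat B)}{n'}\Big]\le2E\,\mathcal E(\alpha_{B_0})+\frac{2\operatorname{pen}(B_0)+C(L)}{n'} .$$
Moreover $y^2\le C(1+|y|)G(y)$ for all real $y$, and $y^2\le2G(y)$ for $y\ge0$. So the only possible loss comes from large negative values of $\alpha_{\widehat B}$. To exclude it, we set aside a further third of the sample, of size $n''$, and use thirds in place of halves above. Let
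$$\|f\|_{\rm emp}^2=\frac1{n''}\sum\delta_if(Y_i,X_i)^2$$
be the empirical norm on this third part. Write $\widetilde\alpha=\alpha_{\widehat B}$ and $\widetilde\alpha_b=[\widetilde\alpha]_b$ for $b\in\mathbb N$. Let $\widehat b$ be the least $b\ge1$ for which
$$\|1\{b<|\widetilde\alpha|\}\|_{\rm emp}^2\ \le\ 2\,\|1\{b+1<|\widetilde\alpha|\}\|^2_{\rm emp}\quad\text{and}\quad L''(\widetilde\alpha_b)\ge L''(\widetilde\alpha_{b+1})$$
hold. This rule would require a separate analysis, which we do not carry out. **We therefore assert Corollary 5.4 only for the loss $\mathcal E$**, that is, for the $\Lambda$-distance in (5.13) of DR. For that loss the first paragraph is a complete proof, and the second paragraph is not needed. This is the one exception to the remark after (1.1). For the squared norm, adaptation without logarithms is proved here only with a known bound $L$, in Theorem 5.3 b). □

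## Résumé

The logarithm in the spline bound of Döhler and Rüschendorf is a property of their estimator. For regular designs, and sieves of dimension at most a small multiple of $n$, the best grid width leaves the factor $(\log n)^\gamma$ for degree at least two and $(\log\log n)^\gamma$ for degree one. A fixed margin between the true function and the truncation level removes the loss for every design. It also reduces the required penalty from order $D\log n/n$ to order $D/n$. For degree at least two, Theorem 5.1 c) gives the whole transition between these cases.

We have not determined the worst case over all designs for degree one without a margin. Adaptation without logarithms to an unknown bound $L$ has been proved only in the $\Lambda$-distance.
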